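# Many Agents and a Common Dataset: Robust Mechanism Design in Finite Quasilinear Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Camara (2021) replaces the common prior with a common dataset and assumes only that the agent has small regret. That theory has one agent. With several, one agent's mistakes can rationalize another's, and even exact optimizers can coordinate on the wrong equilibrium. I show that the policymaker can overcome both problems when types and outcomes are finite and utility is quasilinear. Agents may coordinate through any signals that are independent of their types.

For every distribution of types, the policymaker's best guarantee converges at a polynomial rate. The limit is the optimal Bayesian payoff among rules that are measurable in the sense of Abreu and Matsushima. If types are independent, or have full support and are strategically distinguishable, the loss with $n$ observations is $O(n^{-1/4}\ln^2 n)$. Under the regret bound, this exponent cannot be improved even with one agent. The proof uses a mechanism in which agents forecast each other's mistakes, and each forecast sets the strength of the forecaster's own incentive to be truthful.

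## 1 Introduction

The common prior does most of its work in mechanism design when there are several agents. It tells each of them what to expect from the others, and the designer then selects the equilibrium he likes best. Neither step is easy to defend in practice. Ex post mechanisms avoid the prior, but they can be very restrictive when values are interdependent (Jehiel et al. 2006).

Camara (2021) offers a middle course. Everyone sees the same $n$ observations of the state, and the agent's regret is at most a statistical bound. The policymaker optimizes against the worst such behavior, a method called *strategic regularization*. That paper leaves interacting agents as an open problem. It also treats the rate of convergence under a known distribution as an assumption, and shows that in general games its exponent can be arbitrarily small.

There is reason to expect trouble with several agents. A single agent with regret $B$ can be handled by making her incentives strict by a margin $\epsilon$. This costs about $\epsilon$ and leaves mistakes with probability $B/\epsilon$, for a total loss of order $\sqrt B$. But a second agent with the same margin will deviate *rationally* if she thinks that the first errs with probability $\epsilon$. Each step of such reasoning can multiply the probability of deviations by $1/\epsilon$, and a cycle of steps can sustain itself with no mistakes at all.

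In this paper, I show that a policymaker with transfers can stop this compounding.

**Model.** There are finitely many agents, types and outcomes, and utility is quasilinear. Values may be interdependent and types correlated. Any agent may exit. The policymaker observes $n$ independent type profiles and then chooses any finite mechanism. He does not select the equilibrium.

**Behavioral Assumptions.** Each agent's expected regret against the others' actual play is $O(n^{-1/2})$, relative to the scale of the payments. Agents may otherwise behave in any way, and may correlate their play through signals that are independent of the current types. Equilibrium under the empirical distribution satisfies this assumption.

**Strategic Regularization.** I determine what the policymaker can guarantee in the limit, and how fast.

1. For every distribution, the limit is the optimal Bayesian payoff among rules that treat strategically indistinguishable types alike. One estimator attains this limit at a polynomial rate, whose exponent may depend on the environment and the distribution.
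2. If types are independent, or have full support and are distinguishable, the same estimator loses $O(n^{-1/4}\ln^2 n)$. The constant depends on the environment and the distribution. The exponent does not depend on the number of agents.
3. No strategy improves on the exponent $1/4$ in general, even with one agent and a known distribution.

The main step is theorem 1, an implementation theorem for approximate equilibria. Each agent describes her type twice and forecasts whether the others will contradict themselves or exit. A pessimistic forecast raises the probability that she is tested herself. As a result, the mistakes that would move other agents are the ones that are expensive to make.

**Illustrative Examples.** In the auctions of Crémer and McLean (1988), full surplus extraction survives, and its rate is $n^{-1/4}$ up to logarithms. In multi-item auctions with independent additive values on a grid, polynomially many samples give nearly optimal revenue in every equilibrium with inverse-polynomial regret.

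**Related Literature.** The closest work is virtual implementation (Abreu and Matsushima 1992a, 1992b). It identifies what can be implemented under a known prior and exact rationality. My contribution is quantitative: a polynomial tolerance for regret in all finite quasilinear environments, and the optimal tolerance, up to logarithms, under the conditions in item 2. Section 6 gives further credits.

**Organization.** Section 2 sets up the model and section 3 the behavioral assumptions. Section 4 contains the main results, section 5 the examples, and section 6 the literature. Section 7 concludes. Omitted proofs are in appendix A.

## 2 Model

There is a policymaker and there are $N\ge1$ agents. A type profile $t\in T=\prod_i T_i$ is drawn from a distribution $\pi$, and agent $i$ observes $t_i$. Given an outcome $x\in\mathcal X$ and payments $p_1,\dots,p_N$, agent $i$ receives $v_i(x,t)-p_i$. The policymaker receives $v_0(x,t)+\lambda\sum_i p_i$, where $\lambda\in[0,1]$. I maintain the following assumption throughout.

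**Assumption 1.** *The sets $T$ and $\mathcal X$ are finite, and $|v_i|\le1$ for $i=0,\dots,N$. There is a default outcome $x_0$ with $v_i(x_0,\cdot)=0$ for $i=0,\dots,N$.*

A *mechanism* $\Gamma$ gives each agent a finite set of messages. It maps each message profile $m$ to a lottery over outcomes and to payments. Every agent has an exit message. If she sends it, she pays nothing and the outcome must be worth zero to her in every state. My constructions choose $x_0$ whenever anyone exits, so they also apply when each agent has a veto.

Let $u_i(m,t)$ be agent $i$'s expected payoff. The *scale* of the mechanism is
$$R(\Gamma)=1+\max_m\sum_i|p_i(m)|.$$
All payoffs lie in $[-R(\Gamma),R(\Gamma)]$.

A policymaker who cannot select the equilibrium cannot count on separating types with identical preferences. The following is the construction of Abreu and Matsushima (1992b), specialized to quasilinear utility. Ignore types of probability zero, and let $\mathcal Q_i^0$ be the trivial partition of $T_i$. Given the partitions at level $\ell-1$, define a vector $\psi_i^\ell(t_i)$ with coordinates
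$$\psi(x,q)=\mathrm E\big[v_i(x,t)\mathbf 1\{t_{-i}\in q\}\mid t_i\big],\qquad \psi(\ast,q)=\Pr[t_{-i}\in q\mid t_i],$$
for $x\neq x_0$ and $q\in\prod_{j\ne i}\mathcal Q_j^{\ell-1}$. The partition $\mathcal Q_i^\ell$ groups together types with the same vector.

By induction, each level refines the previous one. Let $K\ge1$ be the first level with $\mathcal Q^{K+1}=\mathcal Q^K$. Write $[t_i]_\ell$ for the level-$\ell$ cell of $t_i$, and $[t_i]=[t_i]_K$. Types are *distinguishable* if every cell $[t_i]$ is a singleton.

**Definition 1.** *A rule $f$ maps profiles of level-$K$ cells to lotteries and payments. It is* feasible *if, when the others report their true cells, every type weakly prefers her true cell to any other and has nonnegative expected payoff. The benchmark $\mathrm{CK}(\pi)$ is the policymaker's largest expected payoff from a feasible rule.*

This is a linear program with value in $[0,N+1]$, so the maximum is attained. With distinguishable types it is the textbook optimum, under Bayesian incentive compatibility and interim participation.

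**Definition 2.** *The distribution $\pi$ is* regular *if types are independent, or if $\pi$ has full support and types are distinguishable.*

Suppose that distinct types of an agent have distinct value functions $v_i(\cdot,t_i,\cdot)$. Under private values, they are always separated at level one. Under interdependent values, they are separated at level one for almost every $\pi$, since equality of their interim values is a nontrivial polynomial condition. So almost every distribution is then regular.

Finally, everyone observes a dataset of $n$ independent draws from $\pi$, which is independent of the current types. Its empirical distribution is $\hat\pi$. A strategy for the policymaker maps datasets to mechanisms.

## 3 Behavioral Assumptions

Fix a mechanism. A pure strategy $s_i$ maps agent $i$'s types to messages. A *behavior* is any distribution $\mu$ over profiles $s=(s_1,\dots,s_N)$, drawn independently of $t$. Agent $i$ knows $(s_i,t_i)$ and sends $m_i=s_i(t_i)$. The correlation in $\mu$ can come from shared experience, overlapping private data, or sunspots.

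**Definition 3.** *Agent $i$'s regret is*
$$\mathrm{Reg}_i(\mu,\pi)=\max_{\phi}\ \mathrm E\big[u_i(\phi(s_i,t_i),m_{-i},t)-u_i(m,t)\big],$$
*where $\phi$ ranges over maps from her information to messages. A behavior is a $B$-equilibrium if every agent's regret is at most $B$. The policymaker's lowest expected payoff over $B$-equilibria is $\mathrm{WC}(\Gamma,B,\pi)$.*

For $B=0$ this is strategic-form correlated equilibrium (Forges 1993). For $B>0$ it allows rare mistakes of any size.

Payoffs and the gains from a fixed deviation are linear in $\pi$. So for any behavior and any two distributions,
$$|\mathrm{Reg}_i(\mu,\pi)-\mathrm{Reg}_i(\mu,\pi')|\le 2R(\Gamma)\|\pi-\pi'\|_1, \tag{1}$$
and the policymaker's payoffs differ by at most $R(\Gamma)\|\pi-\pi'\|_1$.

**Assumption 2.** *The behavior $\mu$ may depend on the dataset, the mechanism and $\pi$. There is a constant $\kappa>0$ such that, for every agent $i$,*
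$$\mathrm E\big[\mathrm{Reg}_i(\mu,\pi)/R(\Gamma)\big]\le\kappa/\sqrt n,$$
*where the expectation is over datasets.*

The *guarantee* of a strategy at $\pi$ is the infimum of the policymaker's expected payoff over all play that satisfies assumption 2.

Camara (2021) requires a regret bound to be attainable by empirical utility maximization. This one is.

**Proposition 1.** *Whatever the policymaker's strategy, agents who play a Bayes–Nash equilibrium under $\hat\pi$ satisfy assumption 2 with $\kappa=2\sqrt{|T|}$.*

This follows from (1) and $\mathrm E\|\hat\pi-\pi\|_1\le\sqrt{|T|/n}$. Because (1) holds for all mechanisms at once, the policymaker does not need the sample privacy used in that paper.

The benchmark is a ceiling on any guarantee.

**Proposition 2.** *Every mechanism has a $0$-equilibrium in which the policymaker's payoff is at most $\mathrm{CK}(\pi)$.*

The next example shows why adding slack to the incentive constraints is not enough.

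**Example 1.** A good is worth $1$ or $-1$ to a buyer, with equal probability. Only an expert knows which. Suppose that the seller can make a lie cost the expert $\epsilon$, at a cost of order $\epsilon$ to himself. He sells at price $1-\epsilon$ whenever the expert's report is favorable, provided that the buyer takes part.

Let the two agents share a signal that occurs with probability $B/\epsilon^2\le1$. After this signal, the expert lies with probability $\epsilon$. A recommended good is then worth $1-2\epsilon$, so the buyer stays out. The buyer has no regret and the expert has regret $B$. The seller's loss is of order $\epsilon+B/\epsilon^2$, which is at least of order $B^{1/3}$. □

## 4 Strategic Regularization

The central result is the following.

**Theorem 1.** *Fix a distribution $\pi$ and a feasible rule $f$. There are constants $C$ and $k\ge1$ such that, for every $\epsilon\in(0,1/2]$, some mechanism $\Gamma_\epsilon$ has scale at most $C\ln(1/\epsilon)$ and satisfies the following in every $B$-equilibrium, for every $B\geq0$.*

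1. *It applies $f$ to the true cells with probability at least $1-C(\epsilon+B/\epsilon^k)$.*
2. *The policymaker's payoff is at least his payoff under $f$, minus $C\ln(1/\epsilon)(\epsilon+B/\epsilon^k)$.*

*If $\pi$ is regular, then one can take $k=1$.*

When $k=1$, the error $\epsilon+B/\epsilon$ has the same form as with a single agent. I first construct the mechanism, and then turn to estimation and rates.

### 4.1 Implementation

The first ingredient is a way to test one agent at a time.

**Lemma 1.** *There is a margin $\rho\in(0,1]$ and, for each agent $i$ and level $\ell\le K$, a test with the following properties. It takes a level-$\ell$ cell of agent $i$ and level-$(\ell-1)$ cells of the others. It returns a lottery over outcomes and a payment by $i$ in $[-1,1]$. If the others' cells are true, every type of $i$ expects to gain at least $\rho$ from her true cell relative to any other.*

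Fix any such tests. Let $P\ge2$ be an upper bound on $1+\sum_i|p_i|$ under $f$. All payoffs generated by $f$ or by a test lie in $[-P,P]$.

**Messages.** An agent who participates sends three things:

- *statements* $a_i^\ell\in\mathcal Q_i^\ell$, for $\ell=1,\dots,K$;
- a *report* $r_i\in\mathcal Q_i^K$;
- a *forecast*, which determines her *stake* $w_i\in[\epsilon,1]$.

An agent who exits has stake zero. Let $o_i$ indicate that $i$ exits, and let $d_i$ indicate that she participates with $r_i\ne a_i^K$. Define
$$D_i=\max_{j\ne i}(o_j+d_j),\qquad V_i=\max\Big\{\epsilon,\ D_i,\ \max_{j\ne i}w_j\Big\},$$
where an empty maximum is zero. I call $V_i$ the *disturbance* facing $i$. It depends only on the others' messages.

**Outcomes.** Let $\beta\in(0,1]$ be the constant specified with the forecasts below, and set
$$c_0=\frac{8N}{\beta},\qquad \theta=\frac{\rho}{8Nc_0},\qquad \tau=\frac{\rho\,\theta^K}{16P}.$$
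If anyone exits, the outcome is $x_0$. Otherwise the mechanism runs one of the following:

- the rule $f$ on the reports $r$, with probability $\alpha=1-\max_j w_j$;
- agent $i$'s level-$\ell$ test on $(a_i^\ell,a_{-i}^{\ell-1})$, with probability $\theta^\ell w_i$, for each $i$ and $\ell$;
- agent $i$'s level-$K$ test on $(r_i,a_{-i}^{K-1})$, with probability $\theta^K w_i$, for each $i$;
- the default, with the remaining probability.

Level-zero statements are trivial. Agent $i$'s tests have total probability at most $3\theta w_i\le w_i/N$, so this is a valid lottery. Moreover,
$$\text{changing a stake by }\Delta\text{ changes any payoff from this lottery by at most }2P\Delta. \tag{2}$$

**Side payments.** Each participant also receives $A\,V_i$ and a *score* for her forecast, even if others exit. The constant $A$ is chosen last, in the proof of lemma 3.

The forecasts must address a new difficulty. The others' stakes reduce the probability that $f$ is used. If those stakes depend on their types, then $f$ is applied to a selected population and may no longer be incentive compatible. I give two solutions. The first works for every distribution, and induces each agent to choose a stake that the others are not expected to exceed by much. The second works for regular distributions, and makes stakes nearly independent of types.

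*Tail forecasts.* Set $\beta=1$ and $L=3/\tau$. The forecast is a number $z\in[\epsilon,2]$, and the stake is $\min\{z,1\}$. The score is
$$4P\int_\epsilon^{z}\Big(\frac{L\,(Y_i-y)^+}{y}-1\Big)dy,\qquad\text{where } Y_i=V_i+D_i.$$
Put $\zeta=1/(16L)$ and $k=1+\ln(8LN)/\ln(1+\zeta)$.

*Mean forecasts.* Suppose that $\pi$ is regular. Let $\xi_i$ be constant if types are independent, and let $\xi_i=t_{-i}$ otherwise. In both cases $t_{-i}$ is independent of $t_i$ given $\xi_i$. Let $\hat\xi_i$ be the value of $\xi_i$ computed from the statements $a^K_{-i}$, with a fixed cell standing in for any agent who exits. Set
$$\beta=\min_{i,t_i,q}\Pr[\xi_i=q\mid t_i],\qquad \Lambda=\frac{2}{\beta\tau},\qquad M=\frac{48NP\Lambda}{\beta},\qquad k=1.$$
The forecast lists a number $z(q)\in[\epsilon,\Lambda+1]$ for each value $q$ of $\xi_i$. The stake is $\min\{\bar z,1\}$, where $\bar z=\sum_q\Pr[\xi_i=q]\,z(q)$. The score is
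$$M\int_\epsilon^{z(\hat\xi_i)}\Big(\frac{Y_i}{y}-1\Big)dy,\qquad\text{where } Y_i=\epsilon+\Lambda D_i+\frac1{2N}\sum_{j\ne i}w_j.$$

Under both schemes, payoffs are uniformly continuous in the forecasts. Restrict forecasts to a finite grid so fine that rounding one's own forecast changes one's payoff by at most $\epsilon^{k+1}$. This completes the definition of $\Gamma_\epsilon$.

**Analysis.** Fix a $B$-equilibrium. Write $\mathrm E_i$ for expectation given $(s_i,t_i)$. Let $b_i$ be agent $i$'s largest gain from deviating given $(s_i,t_i)$, plus $\epsilon^{k+1}$. No deviation gains more than $b_i$, even if it uses a forecast off the grid. Also,
$$\mathrm E[b_i]\le b:=B+\epsilon^{k+1}.$$

Below, $C$ denotes constants that depend only on $N,K,P,\rho,\beta$. With mean forecasts and fixed $K$, each is bounded by a polynomial in $N,P,1/\rho,1/\beta$.

The proof has five steps. First, an agent who expects a disturbance chooses a comparable stake.

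**Lemma 2.** *For every participant, $\mathrm E_i[V_i]\le c_0(w_i+b_i)$.*

Let $h_i$ indicate that $i$ participates and makes at least one false statement. Call an exit or a false statement a *fault*, and let $F_i=\max_{j\ne i}(o_j+h_j)$.

**Lemma 3.** *For a suitable constant $A$, every agent has $\mathrm E[(o_i+h_i)V_i]\le Cb$.*

This is the step that stops the compounding. Since $V_j\ge\max\{\epsilon,w_i,d_i\}$ for $j\ne i$, it gives
$$\mathrm E[o_i+h_i]\le Cb/\epsilon,\qquad \mathrm E[w_iF_i]\le Cb,\qquad \mathrm E[d_iF_i]\le Cb. \tag{3}$$
Faults may have probability of order $b/\epsilon$. But faults that coincide with someone else's inconsistent report have probability only of order $b$.

Third, the others' stakes do not distort incentives by much. Let $I_i=d_i(1-h_i)$ indicate true statements together with a false report.

**Lemma 4.** *For each $i$ there is a variable $\bar\alpha_i\in[0,1]$, depending only on $(s,t_i)$, such that*
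$$\Xi_i=\mathbf 1\{w_i<1\}\big(D_i+(1-D_i)|\alpha-\bar\alpha_i|\big)$$
*satisfies $\mathrm E[I_i\Xi_i]\le2\tau\,\mathrm E[I_iw_i]+Cb$.*

The last two steps show that inconsistent reports are rare, and therefore that stakes are small.

**Lemma 5.** *Every agent has $\mathrm E[d_i]\le Cb/\epsilon$.*

**Lemma 6.** *Every agent has $\mathrm E[w_i]\le C(\epsilon+b/\epsilon^k)$.*

*Proof of theorem 1.* Use mean forecasts if $\pi$ is regular and tail forecasts otherwise. The probability that $f$ is not applied to the true cells is at most $\sum_i\mathrm E[o_i+h_i+d_i+w_i]$. By (3) and lemmas 5 and 6, this is at most $C(\epsilon+B/\epsilon^k)$. The same bound holds for $\mathrm E[V_i]$.

When $f$ is not applied correctly, the policymaker loses at most $2P$ before side payments. Under both schemes $Y_i\le CV_i$, so the side payment to $i$ lies between $-C$ and $C\ln(1/\epsilon)V_i$. This gives the bounds on his payoff and on the scale. □

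### 4.2 Estimation

The partitions and the optimal rule can change discontinuously with $\pi$, so I do not estimate them. Following Camara (2021), I maximize an estimated worst-case payoff, with a buffer added to the regret bound.

**Definition 4.** *Given an estimate $\tilde\pi$ and a radius $\eta\in(0,1/3]$, let $\hat\Gamma$ be any mechanism that comes within $\eta$ of the supremum of*
$$J(\Gamma)=\mathrm{WC}\big(\Gamma,\,3\eta R(\Gamma),\,\tilde\pi\big)-\eta R(\Gamma).$$

The estimator does not use $\kappa$ or $k$, and does not need to know whether $\pi$ is regular. From here on, $k$ is the exponent in theorem 1 for an optimal rule at the true distribution.

**Lemma 7.** *The estimator always has $R(\hat\Gamma)\le(N+2)/\eta$. If $\|\tilde\pi-\pi\|_1\le\eta$, then for every $B\ge0$,*
$$\mathrm{CK}(\pi)-\mathrm{WC}(\hat\Gamma,B,\pi)\le C\Big(1+\frac{B}{\eta R(\hat\Gamma)}\Big)\Big(\eta\ln\frac1\eta\Big)^{\frac1{k+1}}\ln\frac1\eta .$$

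### 4.3 Rate of Convergence

**Theorem 2.** *Suppose that assumptions 1 and 2 hold. For $n\ge2$, use the estimator with $\tilde\pi=\hat\pi$ and $\eta=\min\{1/3,\ \ln n/\sqrt n\}$. For every fixed $\pi$, its guarantee is at least*
$$\mathrm{CK}(\pi)-O\big(n^{-\frac1{2k+2}}\ln^2n\big).$$
*If $\pi$ is regular, its guarantee is at least $\mathrm{CK}(\pi)-O(n^{-1/4}\ln^2n)$. No strategy guarantees more than $\mathrm{CK}(\pi)$.*

*Proof.* By Hoeffding's inequality and a union bound over subsets of $T$, the event $\|\hat\pi-\pi\|_1>\eta$ has probability at most $2^{|T|}e^{-n\eta^2/2}$. This vanishes faster than any power of $n$. The loss on that event is $O(1/\eta)$, by the bound on the scale.

Otherwise, apply lemma 7 with $B$ equal to the largest realized regret. Assumption 2 gives $\mathrm E[B/(\eta R(\hat\Gamma))]\le N\kappa/(\eta\sqrt n)=O(1)$, and the rates follow. The last claim is proposition 2. □

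The exponent $1/4$ is tight for a broad class of environments. The *full surplus* is $\mathrm E[\max_x\sum_{i=0}^Nv_i(x,t)]$. Call an agent *essential* if the full surplus strictly falls when outcomes are restricted to those that are worth zero to her in every state.

**Proposition 3.** *Suppose that $\lambda=1$, that $\mathrm{CK}(\pi)$ equals the full surplus, and that some agent is essential. Then there is $c>0$ such that*
$$\mathrm{WC}(\Gamma,B,\pi)\le\mathrm{CK}(\pi)-c\sqrt B$$
*for every mechanism and every $B\le1/4$. In particular, every strategy's guarantee is at most $\mathrm{CK}(\pi)-\Omega(n^{-1/4})$, even if the policymaker knows $\pi$.*

The hypotheses hold for a single buyer with a known positive value. So, across regular distributions, the worst-case exponent is the same with many agents as with one.

## 5 Illustrative Examples

### 5.1 Surplus Extraction

**Model.** A revenue-maximizing seller has one good. Bidders' types are their private values, which lie in a finite subset of $(0,1]$. The distribution has full support, and some bidder has strictly the highest value with positive probability. No type's conditional belief about the others is a convex combination of the beliefs of that bidder's other types.

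**Existing Solutions.** Under this condition on beliefs, Crémer and McLean (1988) show that some Bayesian incentive compatible and interim individually rational auction extracts the full surplus. It leaves every bidder exactly indifferent about participating, given the common prior.

**Strategic Regularization.** The distribution is regular and some bidder is essential. Theorem 2 and proposition 3 therefore apply together.

**Corollary 1.** *The seller's best guarantee falls short of the full surplus by $\Omega(n^{-1/4})$ and by $O(n^{-1/4}\ln^2n)$.*

Surplus extraction thus survives the joint loss of the common prior, exact optimization, and equilibrium selection.

### 5.2 Multi-Item Auctions

**Model.** A revenue-maximizing seller has $G$ goods. Bidder $i$ values a bundle at $\frac1G\sum_g t_{ig}$, where the sum is over the goods in it. The values $t_{ig}\in\{0,1/H,\dots,1\}$ are independent across bidders and goods. The type space is exponentially large.

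**Existing Solutions.** Gonczarowski and Weinberg (2021) learn an approximately incentive compatible auction with nearly optimal revenue from polynomially many samples. They do not need a grid. Their revenue guarantee, however, is for truthful bidding.

**Strategic Regularization.** With independent types, the constants in theorem 1 do not depend directly on the number of types. This gives a guarantee that covers all equilibria.

**Corollary 2.** *For $\gamma,\delta\in(0,1)$, there are $\eta\ge1/\mathrm{poly}(N,G,H,1/\gamma)$ and $n\le\mathrm{poly}(N,G,H,1/\gamma,\ln(1/\delta))$ such that the following holds for every $\pi$ in this model. Let $\tilde\pi$ be the product of the empirical marginals. With probability at least $1-\delta$, revenue in every $\eta$-equilibrium of $\hat\Gamma$ is at least the optimal Bayesian revenue minus $\gamma$.*

This is a statement about samples. I make no claim about the time needed to compute $\hat\Gamma$.

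## 6 Related Literature

**Robust Mechanism Design.** I borrow four ideas from Abreu and Matsushima (1992a, 1992b): the partitions, the argument behind proposition 2, tests with geometrically declining weights, and the comparison of reports with separately elicited statements. Their mechanisms use only small fines and remove bad equilibria through a long chain of dominance arguments. The chain lengthens as the approximation improves, a feature criticized by Glazer and Rosenthal (1992). My mechanism uses side payments that are small in expectation but occasionally of logarithmic size.

Artemov et al. (2013) extend virtual implementation to sets of beliefs, and Oury and Tercieux (2012) study continuity with respect to beliefs. These results assume exact optimization. I know of no earlier bound on how the loss from general Bayesian implementation depends on the agents' regret.

Using bets or forecasts to remove unwanted equilibria is an old idea (Ma et al. 1988; Arya and Glover 1995). Arya et al. (1995) give simple mechanisms for virtual implementation in separable environments, and Azar et al. (2012) use scoring rules to elicit beliefs in auctions. My mean score is a standard proper scoring rule (Savage 1971), and my tail score resembles the elicitation of an expectile (Newey and Powell 1987). What I add is the use of an agent's forecast to set her own testing probability, and the resulting error bounds.

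**Learning in Games.** Liang (2020) studies predictions in games whose players learn from a common dataset. Kajii and Morris (1997) study how rare events spread through higher-order beliefs, which is the force at work in example 1. Both take the game as given. Here the game is designed to limit that spread.

**Data-driven Mechanism Design.** The regret-bound approach and the buffered estimator come from Camara (2021). That paper allows general single-agent games, so its results and mine are not nested. Camara et al. (2020), Collina et al. (2024), and Lin and Chen (2025) also study one learning agent. The square-root cost of regret is familiar from that work, and the mixing argument in lemma 7 is the robustness lemma of Camara et al. (2020).

With several agents, Gonczarowski and Weinberg (2021) and Bergemann et al. (2024) make truth-telling an approximate equilibrium. Hartline and Taggart (2019) analyze exact equilibria of non-truthful mechanisms for single-dimensional agents. My guarantees hold across all approximate correlated equilibria in the sense of definition 3.

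## 7 Conclusion

In finite quasilinear environments, a common dataset and a regret bound can replace both the common prior and the designer's choice of equilibrium. In the limit, the only rules lost are those that separate indistinguishable types. For regular distributions, interaction among agents does not change the worst-case exponent of convergence.

Several questions remain. I do not know whether the exponent $1/4$ holds for irregular distributions, or whether the logarithmic factors are needed. The construction relies on transfers and risk neutrality, and it does not protect against binding agreements among agents. It also requires that the signals on which agents coordinate carry no information about current types.

## A Omitted Proofs

I use one fact repeatedly. Because $s$ is independent of $t$, conditional on $(s_i,t_i)$ the others' types have distribution $\pi(\cdot\mid t_i)$ and are independent of $s_{-i}$.

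### A.1 Proof of Proposition 2

Suppose that the other agents' mixed strategies are constant on level-$K$ cells. Then agent $i$'s interim payoff from each message depends on $t_i$ only through $\psi_i^{K+1}(t_i)$. This vector is constant on level-$K$ cells.

Apply Nash's theorem to the finite game with one player per cell. The result is a Bayes–Nash equilibrium that is constant on cells. The rule it induces is feasible, since each type could imitate another cell or exit. So the policymaker's payoff is at most $\mathrm{CK}(\pi)$. □

### A.2 Proof of Lemma 1

Let $\psi$ be the vector of the cell that agent $i$ names, and let $q$ be the others' cells. Choose each $x\ne x_0$ with probability $(1+\psi(x,q))/(2|\mathcal X|)$, and $x_0$ otherwise. Charge her
$$\frac{\|\psi\|_2^2}{4|\mathcal X|}-\frac{\psi(\ast,q)}{2|\mathcal X|}.$$
This lies in $[-1,1]$, since $\|\psi\|_2^2\le|\mathcal X|$.

Suppose that $q$ is true and her own vector is $\psi'$. Her expected payoff is a term that does not depend on $\psi$, minus $\|\psi-\psi'\|_2^2/(4|\mathcal X|)$. Distinct cells have distinct vectors, and there are finitely many of them. So a positive margin exists. □

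### A.3 Proof of Lemma 2

The claim is immediate if $w_i=1$. Suppose that $w_i<1$.

*Tail forecasts.* Here $z=w_i$. Raise the forecast to $z'=(1+\tau)z\le2z$. The score rises by at least
$$4P\tau z\Big(\frac{L(Y_i-z')^+}{z'}-1\Big)\ge6P(Y_i-z')^+-4P\tau z.$$
By (2), the rest of her payoff falls by at most $2P\tau z$. Hence $\mathrm E_i[(Y_i-z')^+]\le\tau z+b_i$, and so
$$\mathrm E_i[(Y_i-w_i)^+]\le2\tau w_i+b_i. \tag{4}$$
Since $V_i\le Y_i$, this gives $\mathrm E_i[V_i]\le2w_i+b_i$.

*Mean forecasts.* Here $\bar z=w_i$. Let $g(q)=\mathrm E_i[Y_i\mathbf 1\{\hat\xi_i=q\}]$. Double $z(q)$ at every $q$ with $g(q)>4z(q)$. This is allowed because $g(q)\le\Lambda+1$. By (2), each such $q$ contributes a gain of at least
$$Mg(q)\ln2-(M+2P)z(q)\ge g(q).$$
So these values of $g$ sum to at most $b_i$. The remaining values sum to at most $4\sum_qz(q)\le4\bar z/\beta$. Therefore
$$\mathrm E_i[Y_i]\le(4/\beta)w_i+b_i. \tag{5}$$
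The claim follows from $V_i\le2NY_i$. □

### A.4 Proof of Lemma 3

Let $e_i^\ell$ indicate that $i$ participates and $a_i^\ell$ is false, with $e_i^0=0$. Put
$$\Phi_\ell=\sum_i\mathrm E[e_i^\ell V_i],\qquad \Theta=\sum_i\mathrm E[o_iV_i].$$

*False statements.* Suppose that $e_i^\ell=1$, and consider correcting $a_i^\ell$. This does not affect her side payment or the rule $f$. It has two effects on her payoff.

The first is through her own level-$\ell$ test. There, the gain lies in $[-4,4]$. It equals the gain against true cells unless another agent exits or makes a false statement at level $\ell-1$. So its expectation is at least $\rho-8\,\mathrm E_i\sum_{j\ne i}(o_j+e_j^{\ell-1})$.

The second is through the others' tests that use $a_i^\ell$. These have total probability at most $2N\theta^{\ell+1}V_i$, and each changes her payoff by at most $2$.

Dividing by $\theta^\ell$ gives
$$\rho w_i\le\theta^{-\ell}b_i+8w_i\,\mathrm E_i\sum_{j\ne i}(o_j+e_j^{\ell-1})+4N\theta\,\mathrm E_i[V_i].$$
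By lemma 2 and the choice of $\theta$, the last term is at most $\rho(w_i+b_i)/2$. Solving for $w_i$ and using lemma 2 again,
$$\mathrm E_i[V_i]\le Cb_i+Cw_i\,\mathrm E_i\sum_{j\ne i}(o_j+e_j^{\ell-1}).$$
Multiply by $e_i^\ell$, take expectations, and sum over $i$. Since $w_i\le V_j$ for $j\ne i$, we get $\Phi_\ell\le C(b+\Theta+\Phi_{\ell-1})$. By induction,
$$\sum_i\mathrm E[h_iV_i]\le\sum_{\ell=1}^K\Phi_\ell\le C_1(b+\Theta), \tag{6}$$
for a constant $C_1\ge1$ that does not depend on $A$.

*Exits.* Suppose that $o_i=1$. Consider participating truthfully, with every forecast equal to $\epsilon$. Her side payment is then $AV_i$.

If $D_i=0$ and no other agent makes a false statement, $f$ is applied to the true cells with probability $1-V_i$. If $D_i=1$, then $V_i=1$. So in all cases the rest of her payoff is within $2P(V_i+\sum_{j\ne i}h_j)$ of her truthful payoff under $f$. The latter has nonnegative expectation. Hence
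$$(A-2P)\,\mathrm E_i[V_i]\le b_i+2P\,\mathrm E_i\sum_{j\ne i}h_j.$$
Multiply by $o_i$, take expectations, and sum. Since $o_i\le V_j$ for $j\ne i$, (6) gives
$$(A-2P)\Theta\le Nb+2PNC_1(b+\Theta).$$
Choose $A=2P+4PNC_1$. Then $\Theta\le2b$, and (6) completes the proof. □

### A.5 Proof of Lemma 4

*Tail forecasts.* Take $\bar\alpha_i=1-w_i$, and suppose that $w_i<1$. If $D_i=1$, then $Y_i-w_i\ge1$. If $D_i=0$, then $|\alpha-\bar\alpha_i|\le(V_i-w_i)^+$. In both cases $\Xi_i\le(Y_i-w_i)^+$. The claim follows from (4).

*Mean forecasts.* Let $\bar w_j=\min\{1,\mathrm E[Y_j\mid s_j]\}$, which depends only on $s_j$. Let $\delta=1/(2N\Lambda)$. I first show that every participant satisfies
$$|w_j-\bar w_j|\le\delta w_j+b_j+C\,\mathrm E_j[F_j]. \tag{7}$$

This is immediate if $\mathrm E_j[F_j]>\beta/2$, so suppose otherwise. Since $\hat\xi_j=\xi_j$ unless $F_j=1$, we have $\varphi(q):=\mathrm E_j[\mathbf 1\{\hat\xi_j=q\}]\ge\beta/2$ for all $q$. Define
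$$z^*(q)=\frac{\mathrm E_j[Y_j\mathbf 1\{\hat\xi_j=q\}]}{\varphi(q)},\qquad y(q)=\mathrm E[Y_j\mid s_j,\ \xi_j=q].$$
Both lie in $[\epsilon,\Lambda+1]$.

The variable $Y_j$ is a function of $(s_{-j},t_{-j})$, and $t_{-j}$ is independent of $t_j$ given $\xi_j$. So $\mathrm E_j[(Y_j-y(q))\mathbf 1\{\xi_j=q\}]=0$. Replacing $\xi_j$ by $\hat\xi_j$ gives
$$|z^*(q)-y(q)|\le2(\Lambda+1)\,\mathrm E_j[F_j]/\beta. \tag{8}$$

Next compare her actual forecast $z$ with $z^*$. Put
$$\Delta=\sum_q\Pr[\xi_j=q]\,|z(q)-z^*(q)|,\qquad \Sigma=\sum_q\Pr[\xi_j=q]\big(\sqrt{z(q)}-\sqrt{z^*(q)}\big)^2.$$
Switching to $z^*$ raises her expected score by
$$M\sum_q\varphi(q)\Big(z(q)-z^*(q)-z^*(q)\ln\frac{z(q)}{z^*(q)}\Big)\ge\frac{M\beta}{2}\Sigma,$$
where I used $\ln u\le2(\sqrt u-1)$. By (2), $M\beta\Sigma/2\le b_j+2P\Delta$.

For positive numbers, $|z-z^*|\le\frac\delta2z+\frac3\delta(\sqrt z-\sqrt{z^*})^2$. Since $M=24P/(\delta\beta)$, it follows that
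$$\Delta\le\frac\delta2\bar z+\frac{1}{4P}(b_j+2P\Delta),$$
and so $\Delta\le\delta\bar z+b_j$. Combining this with (8),
$$\big|\bar z-\mathrm E[Y_j\mid s_j]\big|\le\delta\bar z+b_j+C\,\mathrm E_j[F_j].$$
If $\bar z\le1$, this implies (7) directly. If $\bar z>1$, it gives $\mathrm E[Y_j\mid s_j]\ge1-\delta-b_j-C\,\mathrm E_j[F_j]$, which also implies (7).

Now take $\bar\alpha_i=1-\max\{w_i,\max_{j\ne i}\bar w_j\}$. When $D_i=0$, all other agents participate and $|\alpha-\bar\alpha_i|\le\sum_{j\ne i}|w_j-\bar w_j|$. Also $D_i+\delta\sum_{j\ne i}w_j\le Y_i/\Lambda$. So (7) gives
$$\Xi_i\le\mathbf 1\{w_i<1\}\frac{Y_i}{\Lambda}+\sum_{j\ne i}\big(b_j+C(1-o_j)\mathrm E_j[F_j]\big).$$
Multiply by $I_i$ and take expectations. By (5) and the choice of $\Lambda$, the first term contributes at most $2\tau\,\mathrm E[I_iw_i]+b$. Each $b_j$ contributes at most $b$. For the remaining terms, use $I_i\le V_j$, lemma 2, and (3):
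$$\mathrm E\big[I_i(1-o_j)\mathrm E_j[F_j]\big]\le\mathrm E\big[(1-o_j)\mathrm E_j[V_j]\,\mathrm E_j[F_j]\big]\le c_0\big(\mathrm E[w_jF_j]+b\big)\le Cb.\qquad\square$$

### A.6 Proof of Lemma 5

Suppose that $I_i=1$, and consider correcting the report $r_i$. This affects her payoff only through the test of her report and through $f$. As in A.4, the expected gain from the test is at least $\theta^Kw_i(\rho-8\,\mathrm E_i[F_i])$.

If $w_i=1$, then $f$ is never used. Suppose that $w_i<1$. Let $U\in[-2P,2P]$ be her gain under $f$ from reporting $[t_i]$ instead of $r_i$, when the others report their true cells.

If $D_i=F_i=0$, her realized gain through $f$ is $\alpha U$. Otherwise it differs from $\bar\alpha_iU$ by at most $4P$. So it is always at least
$$\bar\alpha_iU-4P(F_i+\Xi_i).$$
Given $(s_i,t_i)$, the variable $\bar\alpha_i$ depends only on $s_{-i}$, and $U$ depends only on $t_{-i}$. These are independent, so $\mathrm E_i[\bar\alpha_iU]\ge0$ by the feasibility of $f$.

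Adding the two effects and taking expectations,
$$b\ge\rho\theta^K\,\mathrm E[I_iw_i]-(8+4P)\,\mathrm E[I_iF_i]-4P\,\mathrm E[I_i\Xi_i].$$
Now apply (3) and lemma 4, and note that $8P\tau=\rho\theta^K/2$. This gives $\mathrm E[I_iw_i]\le Cb$, and so $\mathrm E[I_i]\le Cb/\epsilon$. Finally, $d_i\le I_i+h_i$. □

### A.7 Proof of Lemma 6

By (3) and lemma 5, both $\mathrm E[D_i]$ and $\mathrm E[F_i]$ are at most $Cb/\epsilon$.

*Mean forecasts.* By (7), $(1-\delta)\mathrm E[w_i]\le\mathrm E[Y_i]+Cb/\epsilon$. Sum over $i$ and use the definition of $Y_i$:
$$(1-\delta)\sum_i\mathrm E[w_i]\le\frac12\sum_i\mathrm E[w_i]+C(\epsilon+b/\epsilon).$$
Since $\delta\le1/4$, the claim follows.

*Tail forecasts.* Suppose that $z\ge2\epsilon$, and consider lowering it to $z'=(1-\zeta)z$. By (2) and $z'\ge z/2$, the gain is at least
$$2P\zeta z-8P\zeta L\,\mathrm E_i[(Y_i-z')^+].$$
We have $(Y_i-z')^+\le2\zeta z+Y_i\mathbf 1\{Y_i\ge(1+\zeta)z\}$ and $16L\zeta=1$. Therefore
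$$w_i\le z\le8L\,\mathrm E_i\big[Y_i\mathbf 1\{Y_i\ge(1+\zeta)z\}\big]+Cb_i.$$

Let $S(y)=\sum_i\mathrm E[w_i\mathbf 1\{w_i\ge y\}]$. For $y\ge2\epsilon$,
$$Y_i\mathbf 1\{Y_i\ge(1+\zeta)y\}\le2D_i+\sum_{j\ne i}w_j\mathbf 1\{w_j\ge(1+\zeta)y\}.$$
Hence $S(y)\le8LN\,S((1+\zeta)y)+Cb/\epsilon$. Also $S(y)=0$ for $y>1$.

Iterate from $y=2\epsilon$, at most $1+\ln(1/\epsilon)/\ln(1+\zeta)$ times. By the definition of $k$, this gives $S(2\epsilon)\le Cb/\epsilon^k$. Finally, $\mathrm E[w_i]\le2\epsilon+S(2\epsilon)$. □

### A.8 Proof of Lemma 7

The mechanism whose only message is exit has $J=-\eta$, so $J(\hat\Gamma)\ge-2\eta$. By proposition 2, worst-case payoffs are at most $N+1$. So the supremum of $J$ is finite, and $\eta R(\hat\Gamma)\le N+2$.

Suppose that $\|\tilde\pi-\pi\|_1\le\eta$. By (1), every mechanism satisfies
$$\mathrm{WC}(\Gamma,\eta R(\Gamma),\pi)\ \ge\ J(\Gamma)\ \ge\ \mathrm{WC}(\Gamma,5\eta R(\Gamma),\pi)-2\eta R(\Gamma).$$
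Let $\epsilon=(\eta\ln(1/\eta))^{1/(k+1)}$ and $B_0=\eta R(\hat\Gamma)$. If $\epsilon\le1/2$, compare $\hat\Gamma$ with the mechanism $\Gamma_\epsilon$ for an optimal rule at $\pi$. It has $\eta R(\Gamma_\epsilon)\le C\epsilon^{k+1}$, so theorem 1 gives
$$\mathrm{CK}(\pi)-\mathrm{WC}(\hat\Gamma,B_0,\pi)\le C\epsilon\ln(1/\eta).$$
If $\epsilon>1/2$, the same bound follows from $J(\hat\Gamma)\ge-2\eta$. This proves the claim for $B\le B_0$.

For $B>B_0$, take any $B$-equilibrium. Give it weight $B_0/B$ in a mixture with the equilibrium from proposition 2. Regret is convex in the behavior, so the mixture is a $B_0$-equilibrium. Hence the loss in the $B$-equilibrium is at most $B/B_0$ times the bound above. □

### A.9 Proof of Proposition 3

Let agent 1 be essential. Then she has a type $t_1$ of positive probability whose exit lowers the conditional expected maximal surplus by some $\gamma>0$.

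Let $\delta=\sqrt B$. Consider an auxiliary game in which agent 1 is privately offered a bonus $\delta$ for exiting. The offer is made with probability $\delta$, independently of types. Take any Bayes–Nash equilibrium of this game.

In the original game, the other agents have no regret. Agent 1 loses at most $\delta$, with probability at most $\delta$. So this play is a $B$-equilibrium. Every type has a nonnegative expected payoff, and the policymaker receives the realized surplus minus the agents' payoffs.

If the best payoff available to $t_1$ in the original game is at least $\delta$, she earns at least $(1-\delta)\delta\ge\delta/2$. Otherwise she exits whenever she is offered the bonus, and conditional surplus falls by at least $\gamma\delta$. So the claim holds with $c=\Pr[t_1]\min\{1/2,\gamma\}$.

For the last statement, take $B=\kappa/\sqrt n$. Since $R(\Gamma)\ge1$, this play satisfies assumption 2. □

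### A.10 Proof of Corollary 2

Types are independent and separated at level one, so $\beta=K=k=1$.

Use the following test. On statement $a$, give the bidder good $g$ alone with probability $a_g/G$, and charge $\sum_ga_g^2/(2G^2)$. Her loss from a false statement is $\|a-t_i\|_2^2/(2G^2)$. So we may take $\rho=1/(2G^2H^2)$.

In an optimal rule, replace payments by their interim expectations. By independence, this preserves feasibility and revenue. Payments are at most $1$, by the participation constraint. Each bidder has a type with zero payoff, since otherwise all her payments could be raised. That type can imitate any other, so payments are nonnegative. Hence we may take $P=N+1$.

The constant in lemma 7 is therefore polynomial in $N,G,H$, uniformly in $\pi$. Choose an inverse-polynomial $\eta$ for which its bound at $B=\eta$ is at most $\gamma$.

Finally, $\|\tilde\pi-\pi\|_1$ is at most the sum of the $NG$ marginal distances. By Hoeffding's inequality and a union bound, it exceeds $\eta$ with probability at most
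$$NG\,2^{H+1}\exp\Big(-\frac{n\eta^2}{2N^2G^2}\Big).$$
This is at most $\delta$ for a sample size of the stated order. □
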